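# Federated Transfer Learning with Differential Privacy and Unknown Informative Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

A target site estimates a $d$-dimensional parameter with the help of $K$ sources, of which an unknown $m\le K/2$ resemble it. Under federated differential privacy, the known optimal rates describe an oracle who is told which sources these are, and the procedures that attain them require the other sources to be far from the target. We determine the price of dropping this assumption, up to logarithmic factors.

Suppose each site has $n$ records and privacy parameter $\epsilon$. If $m\le\sqrt K(1+\epsilon\sqrt n)$, the minimax rate for mean estimation and for linear regression is the oracle rate with $m$ replaced by $\min(m,d)$. The first $d$ informative sources can thus be used at no cost, while the rest are useless, however much the sites interact. For mean estimation under strong privacy we find the rate for every $m\le K/2$. It has a phase transition at $m=\sqrt K$, beyond which it contains the term $\sqrt d\,K^{1/4}/(n\epsilon\sqrt m)$. Irrelevant sources therefore carry a polynomial cost, although without privacy their cost is logarithmic. The lower bound combines Gaussian isoperimetry with a logarithmic Sobolev inequality to show that the server can learn neither the parameter without the informative set, nor the informative set without the parameter.

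## 1 Introduction

Transfer learning across institutions meets two obstacles at once. Sites will not disclose their records, and nobody knows in advance which sites resemble the target. Li, Tian, Feng and Yu (2024), henceforth LTFY, formalised the first obstacle as federated differential privacy (FDP) and derived minimax rates for the target parameter.

Their lower bounds fix the set of informative sources, so they describe an oracle who knows it. Their algorithms match this oracle by first detecting the set. Detection needs a separation condition: every uninformative source must differ from the target by at least the error that the target would incur alone. This condition is hard to check, and it becomes more demanding as privacy becomes stronger.

We ask what can be achieved without it. Section 2 treats mean estimation and Section 3 treats linear regression. Section 4 concludes, and the proofs are in the Appendices.

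### 1.1 Federated transfer learning

Site $0$ is the target and sites $1,\dots,K$ are the sources. Site $k$ holds $n$ i.i.d. records with parameter $\theta_k\in\mathbb R^d$, where $\|\theta_k\|\le B$. Sites are independent. We consider two models.

- **(M) Mean estimation.** A record is $X\in\mathbb R^d$, the vector $X-\theta_k$ is 1-sub-Gaussian, and $B=\sqrt d$.
- **(R) Linear regression.** A record is $(X,Y)$ with $Y=\langle X,\theta_k\rangle+\xi$, and $B=1$. Here $X$ and $\xi$ are independent and 1-sub-Gaussian. The unknown covariance of $X$ satisfies $\Sigma_k\succeq I_d/L$ for an absolute constant $L\ge1$.

For $h\ge0$, the informative set is $\mathcal A=\{k\in[K]:\|\theta_k-\theta_0\|\le h\}$.

### 1.2 Privacy framework

We use the definition of LTFY, with public randomness allowed.

**Definition 1 (FDP).** Each site partitions its records in advance into non-empty batches, one for each round. In each round, each site sends a message computed from its current batch and the messages of earlier rounds. The protocol is $(\epsilon,\delta)$-FDP if, for every history, the law $Q$ of every message satisfies
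$$Q(E\mid D)\le e^\epsilon Q(E\mid D')+\delta$$
for all events $E$ and all batches $D,D'$ that differ in one record.

### 1.3 Minimax risk under FDP constraints

We study
$$\mathcal R(m,h)=\inf_{\hat\theta}\ \sup_{|\mathcal A|\ge m}\ \mathbb E\|\hat\theta-\theta_0\|.$$
The infimum is over all $(\epsilon,\delta)$-FDP protocols and all estimators based on their messages. The supremum is over all instances of the model with at least $m$ informative sources, so it also ranges over $\mathcal A$.

Put $N=ndK$ and $\ell=\log(1/\delta)$. Throughout, for a large absolute constant $A$, we assume
$$1\le m\le K/2,\qquad 0<\epsilon<1,\qquad \ell\ge A\log N,\qquad n\epsilon\ge\ell^4d/B.\tag{1}$$
For regression, the last condition is the sample size condition of LTFY, up to logarithms. Write
$$r=\frac1{\sqrt n},\qquad \sigma=\frac1{n\epsilon},\qquad \psi_0=\sqrt d\,r+d\,\sigma.$$
Then $\psi_0$ is the target-only rate, and the oracle rate of LTFY is $(h\wedge\psi_0)+\psi_0/\sqrt m$.

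### 1.4 Contributions

Define
$$m_*=\sqrt K\,(1+\epsilon\sqrt n),\qquad \Gamma=\frac{\sqrt d}{n\epsilon}\sqrt{1\wedge\frac{m_*}{m}},\qquad \Psi=(h\wedge\psi_0)+\frac{\psi_0}{\sqrt m}+r+\sigma+\Gamma.$$
Our main result is that $\mathcal R(m,h)$ is at least $\Psi$ in both models, up to logarithmic factors. The term $r+\sigma$ is the elementary cost of asking the target to choose between two groups of sources. The term $\Gamma$ is new. Together with two algorithms, the lower bound gives the following conclusions, all up to powers of $\ell$.

1. **The benefit of transfer saturates at $d$ sources.** In both models, if $m\le m_*\vee d$, the minimax rate is
$$(h\wedge\psi_0)+\frac{\psi_0}{\sqrt{m\wedge d}}.\tag{2}$$
One round attains it, with no knowledge of $m$ or $h$. In particular, no separation condition is needed when $m\le d$.

2. **There is a phase transition at $m=\sqrt K$.** In model (M) with $n\epsilon^2\le1/d$, the minimax rate is $\Psi$ for all $m$ and $h$. Table 1 shows its four phases.

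3. **Detection needs far less separation than was assumed.** In model (M) with $h=0$, suppose $\Gamma\ge\sigma+\sqrt d\,r$. Then the separation that is necessary and sufficient to recover $\mathcal A$ is $\Gamma$. This is smaller than $\psi_0$ by a factor of at least $\sqrt d$.

| Informative sources | $\mathcal A$ known | $\mathcal A$ unknown |
|---|---|---|
| $m\le d$ | $\dfrac{d}{n\epsilon\sqrt m}$ | $\dfrac{d}{n\epsilon\sqrt m}$ |
| $d\le m\le\sqrt K$ | $\dfrac{d}{n\epsilon\sqrt m}$ | $\dfrac{\sqrt d}{n\epsilon}$ |
| $\sqrt K\le m\le d\sqrt K$ | $\dfrac{d}{n\epsilon\sqrt m}$ | $\dfrac{\sqrt d\,K^{1/4}}{n\epsilon\sqrt m}$ |
| $d\sqrt K\le m\le K/2$ | $\dfrac{d}{n\epsilon\sqrt m}$ | $\dfrac1{n\epsilon}$ |

*Table 1. Minimax rates in model (M), up to logarithms, for $h=0$, $n\epsilon^2\le1/d$ and $K\ge4d^2$.*

For example, in the setting of Table 1 take $m=d^2$ sources with the same parameter as the target. If $K=4m$, the oracle rate is attainable. If irrelevant sources are added until $K=m^2$, the minimax error grows by a factor $\sqrt d$. The costs of privacy and of heterogeneity, which are additive for the oracle, therefore interact when $\mathcal A$ is unknown.

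### 1.5 Related work

Without privacy, limits on adapting to unknown source quality are studied by Hanneke and Kpotufe (2022), Hanneke and Xu (2026) and Chakraborty and Maity (2026). Using a trusted sample to choose among candidates drawn from mostly unreliable data is the semi-verified model of Charikar, Steinhardt and Valiant (2017).

Under FDP, the closest work besides LTFY is Ng, Berrett and Yu (2026). They estimate a univariate mean when a minority of sites is contaminated, and find that the costs of privacy and contamination separate when sites have equal sizes and budgets. The effect found here needs a growing dimension and a majority of irrelevant sites. Haghifam et al. (2026) study two-party private tests of whether data sets should be combined. Kovačević et al. (2026) study data set selection for private transfer with ridge estimators.

Lower bounds under FDP usually bound the trace of the Fisher information and apply the van Trees inequality (Cai, Chakraborty and Vuursteen, 2024; Xue, Lin and Yu, 2024; LTFY). They build on the tracing argument of Cai, Wang and Zhang (2021), of which our Lemma 7 is a tail version. On its own, this method credits each informative site with its full information and gives the oracle rate.

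A $\sqrt K$ threshold is familiar from locally private heavy hitters (Bassily and Smith, 2015). There, privacy hides a user's whole input. Here it protects single records, and a site could disclose whether it is informative if the server knew what to ask. The main work is to show that the server never finds out what to ask.

### 1.6 Notation

The norm $\|\cdot\|$ is Euclidean, and $\Pi_R$ is projection onto the centred ball of radius $R$. A vector $\xi$ is $s$-sub-Gaussian if $\mathbb Ee^{\langle v,\xi\rangle}\le e^{s^2\|v\|^2/2}$ for all $v$. The symbols $c$, $C$ and $\lesssim$ involve absolute constants that do not depend on $A$.

A quantity is *negligible* if it is at most $N^Ce^{-c\ell}$. This property is preserved by square roots and by multiplication by fixed powers of $N$ or $\ell$. An event holds *with high probability* (w.h.p.) if its complement has negligible probability. We take $A$ so large that each negligible quantity below is at most $N^{-10}$ and $\ell$ exceeds any constant required.

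To *privatise* a statistic of $\ell_2$-sensitivity $\kappa$ is to add Gaussian noise of standard deviation $2\sqrt\ell\,\kappa/\epsilon$ to each coordinate. The result is $(\epsilon,\delta)$-private (Dwork and Roth, 2014, Theorem A.1).

## 2 Mean Estimation

### 2.1 Federated private mean estimation

Our first procedure does not try to identify $\mathcal A$. It uses the sources to build a prior, which the target then updates.

**Algorithm 1.**

1. Each site $k$ releases $z_k$, the privatised average of $\Pi_{\sqrt{d\ell}}(X)$ over its records.
2. Let $s=\ell^3(r+\sqrt d\,\sigma)$, and let $\mathcal N$ be a minimal $s$-net of the ball of radius $B$. For $x\in\mathcal N$, put $e_k(x)=\exp\{-\|z_k-x\|^2/(8s^2)\}$.
3. Let $w_0$ be the uniform distribution on $\mathcal N$. For $k=1,\dots,K$, set
$$w_k(x)=w_{k-1}(x)+\frac{w_{k-1}(x)e_k(x)}{\sum_yw_{k-1}(y)e_k(y)}.$$
4. Draw $\hat\theta$ from $\mathcal N$ with probabilities proportional to $w_K(x)e_0(x)$.

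Step 3 is an unnormalised form of Newton's (2002) predictive recursion, and is related to the mixing of past posteriors of Bousquet and Warmuth (2002). Because weights never decrease, an irrelevant source cannot undo the progress made by an informative one.

**Theorem 1.** *Algorithm 1 is a one-round $(\epsilon,\delta)$-FDP protocol. In model (M), if $|\mathcal A|\ge m$, then w.h.p.*
$$\|\hat\theta-\theta_0\|\lesssim\ell^4\Big\{(h\wedge\psi_0)+\frac{\psi_0}{\sqrt{m\wedge d}}\Big\}.$$

The proof also applies to non-private sample means, with $s=r$. It then gives the rate $h+\sqrt{d/(nm)}+1/\sqrt n$ up to a factor $\sqrt{\log N}$. Without privacy, therefore, $K$ matters only logarithmically.

### 2.2 Informative source detection

When $m>\sqrt K$, the informative sources are numerous enough to show up in a private density estimate, provided the dimension is first reduced to about $m/\sqrt K$. The target picks the right peak, and each source then measures its own distance from that peak.

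Dimension reduction followed by a search for heavy points is used in locally private clustering (Nissim and Stemmer, 2018). Smoothed votes appear in Ng, Berrett and Yu (2026), and the kernel mechanism below is that of Hall, Rinaldo and Wasserman (2013).

**Algorithm 2** (inputs $m$ and $h$). Each site uses four batches of size $b=\lfloor n/4\rfloor$. Set
$$p=d\wedge\big\lceil\ell\,(1\vee m/\sqrt K)\big\rceil,\qquad w=\ell^3\big(h\sqrt{p/d}+r\sqrt p+\sigma\big),\qquad M=\ell(w+1).$$
Let $P$ be a public, uniformly random $p\times d$ matrix with orthonormal rows. Let $y_k$ be the average of $\Pi_{\sqrt{p\ell}}(PX)$ over the first batch of site $k$. On any later batch $X_1,\dots,X_b$ of site $k$, define
$$U_k(x)=\sup_{\|u\|=1}\frac1b\sum_{i=1}^b\Pi_M\big(\langle u,PX_i-x\rangle\big),\qquad x\in\mathbb R^p.$$

1. *Vote.* Let $\mathcal N$ be a minimal $(w/2)$-net of the ball of radius $2\sqrt p$ in $\mathbb R^p$. Let $\Phi$ be a feature map with $\langle\Phi(x),\Phi(y)\rangle=e^{-\|x-y\|^2/(2w^2)}$. Each source privatises the projection of $\Phi(y_k)$ onto the span of $\Phi(\mathcal N)$. Let $\hat f(x)$ be the inner product of $\Phi(x)$ with the sum of these messages. Let $\mathcal L$ be a maximal subset of $\{x\in\mathcal N:\hat f(x)\ge m/2\}$ with pairwise distances above $2w\sqrt\ell$.
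2. *Select.* The target releases $\hat x\in\mathcal L$, drawn with probability proportional to $\exp\{-\epsilon bU_0(x)/(4M)\}$. If $\mathcal L$ is empty, set $\hat x=0$.
3. *Test.* Each source privatises $U_k(\hat x)$. Let $\hat{\mathcal A}$ contain the sources whose released value is at most $5w\sqrt\ell$.
4. *Average.* Each site releases $z_k$ as in Algorithm 1. Let $\hat\theta$ be the average of $z_k$ over $\{0\}\cup\hat{\mathcal A}$, projected onto the ball of radius $B$.

If $m<\sqrt K$, skip Steps 1 and 2. Instead, the target privatises $y_0$, and $\hat x$ is the projection of the result onto the ball of radius $2\sqrt p$.

**Theorem 2.** *Algorithm 2 is $(\epsilon,\delta)$-FDP. In model (M), let $\Delta=\ell^4(h+\sqrt d\,r+\sigma+\Gamma)$. If $|\mathcal A|\ge m$, then w.h.p.*
$$\mathcal A\subseteq\hat{\mathcal A}\subseteq\{k:\|\theta_k-\theta_0\|\le\Delta\}\qquad\text{and}\qquad\|\hat\theta-\theta_0\|\le\max_{k\in\hat{\mathcal A}}\|\theta_k-\theta_0\|+\frac{\ell^2\psi_0}{\sqrt m}.$$

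In particular, if every uninformative source is farther than $\Delta$ from the target, then $\hat{\mathcal A}=\mathcal A$ and the error is $h+\psi_0/\sqrt m$ up to logarithms.

### 2.3 Optimality and minimax lower bound

**Theorem 3.** *The following hold in both models, for any number of rounds.*

*(i)*
$$\mathcal R(m,h)\gtrsim(h\wedge\psi_0)+\frac{\psi_0}{\sqrt m}+r+\sigma+\ell^{-5/2}\,\Gamma.$$

*(ii) Let $h=0$, $m\ge2$ and $d\ge\ell$. For every FDP estimator $\hat{\mathcal A}$, there is an instance with $|\mathcal A|\ge m$ and $\min_{k\notin\mathcal A}\|\theta_k-\theta_0\|\ge\ell^{-5/2}\Gamma$ on which $\mathbb P(\hat{\mathcal A}\ne\mathcal A)\ge1/5$.*

Here is the idea behind $\Gamma$. Draw $\theta_0$ from $N(0,\gamma^2I_d)$. Let each source copy it with probability $\alpha=m/K$, and otherwise draw its own parameter from the same law.

While the server cannot tell the two kinds of source apart, it must discount every message by $\alpha$. It then gains about $I=\gamma^2(1+K\alpha^2)/\sigma^2$ nats of information about $\theta_0$. With this information it can design queries on which informative sources stand out by about $\gamma\sqrt I$. A site can notice and disclose such a difference only if it exceeds $r+\sigma$. So neither kind of progress can start if $\gamma\ll\sigma$ and $\gamma\sqrt I\ll r+\sigma$, which is the condition $\gamma\sqrt d\ll\Gamma$.

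This reasoning is circular as it stands. Appendix B makes it rigorous by showing that the information about $\theta_0$ would have to pass through an interval that it can neither enter nor jump over.

**Corollary 4.** *In model (M),*
$$\ell^{-5/2}\,\Psi\ \lesssim\ \mathcal R(m,h)\ \lesssim\ \ell^4\big\{\Psi+\sqrt d\,(r\wedge\sigma)\big\}.$$
*Hence $\Psi$ is the minimax rate, up to powers of $\ell$, in each of these cases: $m\le m_*\vee d$; $n\epsilon^2\le1/d$; $n\epsilon^2\ge d$; $h\ge\sqrt{d/n}$.*

*Proof.* The lower bound is Theorem 3. Our estimators are bounded, so the high-probability bounds also hold in expectation. Theorem 1 gives $\ell^4(\Psi+\sqrt d\,\sigma)$, and gives $\ell^4\Psi$ if $h\ge\psi_0$. If $h<\psi_0$, Theorem 2 gives $\ell^4(\Psi+\sqrt d\,r)$. In each listed case, $\sqrt d\,(r\wedge\sigma)\le\Psi$. ∎

## 3 Low-Dimensional Linear Regression

Steps 2–4 of Algorithm 1 need only nearly unbiased, sub-Gaussian local estimators. For regression, these come from clipped noisy gradient descent, as used by Cai, Wang and Zhang (2021) and LTFY.

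Each site splits its records into $\lceil\ell\rceil$ parts of size $\lfloor n/\lceil\ell\rceil\rfloor$. Starting from $\beta_0=0$, it computes $\beta_{j+1}=\beta_j-g_j$, where $g_j$ is the privatised average, over a fresh part, of
$$\Pi_{\sqrt{d\ell}}(X)\,\Pi_{\sqrt\ell}\big(\langle X,\beta_j\rangle-Y\big).$$
It releases the last iterate as $z_k$.

**Theorem 5.** *In model (R), Algorithm 1 with these messages is a one-round $(\epsilon,\delta)$-FDP protocol and satisfies the bound of Theorem 1. Consequently, for $m\le m_*\vee d$, the minimax rate is (2), up to powers of $\ell$.*

The regression rate of LTFY thus holds without their separation condition when $m\le d$. When $m$ is much larger than $d$ but at most $m_*$, and $h$ is small, no FDP protocol attains that rate without some such condition.

## 4 Conclusion

When the informative set is unknown, a private federation can still make full use of $d$ informative sources. It cannot profit from more until their number reaches $m_*\ge\sqrt K$.

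Three questions remain open. First, our bounds do not match when $m>m_*\vee d$ and $\Psi$ is well below $\sqrt d\,(r\wedge\sigma)$ for means, or below $\sqrt d\,\sigma$ for regression. Second, both algorithms search over nets and take exponential time in general, and we do not know whether efficient procedures attain the same rates. Third, the lower bound is for Definition 1, and does not cover protocols that reuse records across rounds.

# Appendices

## A Technical Details of Sections 2.1 and 2.2

We use three standard facts (Vershynin, 2018).

- An $s$-sub-Gaussian vector in $\mathbb R^q$ has norm at most $s\sqrt{q\ell}/2$ w.h.p.
- A ball of radius $R$ in $\mathbb R^q$ contains an $s$-net with at most $(1+2R/s)^q$ points.
- For fixed $v$, the matrix $P$ satisfies $\frac12\|v\|\le\sqrt{d/p}\,\|Pv\|\le2\|v\|$ with probability at least $1-2e^{-cp}$, and always if $p=d$.

### A.1 Proof of Theorem 1

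**Lemma 6.** *Let $s\ge r$ and $S\subseteq[K]$, and let the pairs $(z_k,\xi_k)$, $0\le k\le K$, be independent. Suppose that for $k\in\{0\}\cup S$, the vector $\xi_k$ is $s$-sub-Gaussian and $\|z_k-\theta_0-\xi_k\|\le h+s$ w.h.p. Then Steps 2–4 of Algorithm 1, run with this $s$, satisfy w.h.p.*
$$\|\hat\theta-\theta_0\|\lesssim h+s\sqrt{\ell\Big(1+\frac d{|S|\vee1}\Big)}.$$

*Proof.* We have $|\mathcal N|\le e^{d\ell}$, and $w_K$ has total mass $K+1\le e^\ell-1$. Let $x^*\in\mathcal N$ be within $s$ of $\theta_0$. Put $H=h+2s$ and write $v=x-x^*$. W.h.p., for all $k\in\{0\}\cup S$ and all $x$,
$$\frac{e_k(x)}{e_k(x^*)}=\exp\frac{2\langle z_k-x^*,v\rangle-\|v\|^2}{8s^2}\le\bar e_k(x):=\exp\frac{2\langle\xi_k,v\rangle+2H\|v\|-\|v\|^2}{8s^2}.$$
Since $2H\|v\|\le4H^2+\|v\|^2/4$,
$$\mathbb E\,\bar e_k(x)\le e^{H^2/(2s^2)}g(x),\qquad g(x):=e^{-\|v\|^2/(16s^2)}.\tag{3}$$

*The sources place mass near $x^*$.* Let $W=\sum_xw_K(x)g(x)$. For $k\in S$, the weights $w_{k-1}$ are independent of $\xi_k$. By (3), Markov's inequality and $w_{k-1}\le w_K$, w.h.p.
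$$\sum_xw_{k-1}(x)\bar e_k(x)\le e^{\ell+H^2/(2s^2)}\,W\qquad\text{for all }k\in S.$$
Each step $k\in S$ therefore multiplies the weight of $x^*$ by at least $e^{-\ell-H^2/(2s^2)}/W$, and no other step decreases it. This weight starts at $e^{-d\ell}$ or more and never exceeds $e^\ell$. Hence
$$W\ge e^{\ell-\Lambda},\qquad\Lambda:=3\ell+\frac{H^2}{2s^2}+\frac{d\ell}{|S|\vee1}.$$
If $S$ is empty, this follows directly from $W\ge w_0(x^*)$.

Let $E=\{x:\|v\|^2\le16s^2\Lambda\}$. Since $W\le w_K(E)+(K+1)e^{-\Lambda}$, we get $w_K(E)\ge e^{-\Lambda}$.

*The target finds this mass.* Let $\bar v$ be the $w_K$-weighted mean of $v$ over $E$. It is independent of $\xi_0$, so w.h.p.
$$\langle z_0-x^*,\bar v\rangle\ge-\|\bar v\|\,(H+s\sqrt{2\ell})\ge-12s^2\Lambda.$$
Jensen's inequality on $E$ then gives $\sum_xw_K(x)e_0(x)/e_0(x^*)\ge e^{-6\Lambda}$.

Let $F=\{x:\|v\|^2>160s^2\Lambda\}$. By (3),
$$\mathbb E\sum_{x\in F}w_K(x)\bar e_0(x)\le(K+1)e^{H^2/(2s^2)-10\Lambda}\le e^{-9\Lambda}.$$
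So $\mathbb P(\hat\theta\in F)$ is at most $e^{-3\Lambda}$ plus a negligible term. Outside $F$, we have $\|\hat\theta-\theta_0\|\le s+13s\sqrt\Lambda$. ∎

*Proof of Theorem 1.* Each site sends one privatised statistic, of sensitivity $2\sqrt{d\ell}/n$. Let $\xi_k$ be the unclipped sample mean, minus $\theta_k$, plus the privacy noise. It is $C(r+\ell\sqrt d\,\sigma)$-sub-Gaussian, hence $s$-sub-Gaussian. W.h.p. no record is clipped, so $z_k=\theta_k+\xi_k$.

Apply Lemma 6 once with $S=\mathcal A$, and once with $S=\emptyset$ and $h=0$. Since $s=\ell^3\psi_0/\sqrt d$, the smaller of the two bounds gives the claim. ∎

### A.2 Proof of Theorem 2

*Privacy.* We have $\|\Phi(y)-\Phi(y')\|\le\|y-y'\|/w$, so the vote has sensitivity $2\sqrt{p\ell}/(bw)$. The statistic $U_k(x)$ has sensitivity $2M/b$. Step 2 is therefore the exponential mechanism. It is $\epsilon$-private, and with probability at least $1-e^{-\ell}$ it returns a point whose value is within $4M(\log|\mathcal L|+\ell)/(b\epsilon)$ of the minimum (Dwork and Roth, 2014, Section 3.4). All other messages are privatised statistics, and each round uses a fresh batch.

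*Set-up.* Put $\mu_k=P\theta_k$. Condition on a matrix $P$ that satisfies the distortion bound for all the vectors $\theta_k$ and $\theta_k-\theta_0$, which holds w.h.p. Then $\|\mu_k\|\le2\sqrt p$ for all $k$, and $\|\mu_k-\mu_0\|\le w/4$ for $k\in\mathcal A$. W.h.p. no record is clipped in forming $y_k$, and $\|y_k-\mu_k\|\le w/4$ for all $k$.

*The distance statistic.* Fix $x$ with $\|x\|\le2\sqrt p$, independent of the batch, and let $\rho=\|\mu_k-x\|$. We claim that w.h.p.
$$(\rho\wedge\ell w)-w\le U_k(x)\le\rho+w.\tag{4}$$
For a unit vector $u$, the variable $\eta=\langle u,PX-\mu_k\rangle$ is 1-sub-Gaussian. If $|a|\le\ell w$, then $|\mathbb E\Pi_M(a+\eta)-a|\le\mathbb E(|\eta|-\ell)_+$, which is negligible. As $\Pi_M$ is monotone and 1-Lipschitz, the population version of $U_k(x)$ lies between $\rho\wedge\ell w$ and $\rho$, up to a negligible term.

By symmetrisation, contraction and McDiarmid's inequality (Boucheron, Lugosi and Massart, 2013), the sampling error is w.h.p. at most $C(\sqrt{p/b}+M\sqrt{\ell/b})$, uniformly in $u$. This is at most $w/2$, because $r\le\ell^{-2}$ by (1) and $r\sqrt p\le\ell^{-3}w$. This proves (4).

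The privacy errors in Steps 2 and 3 are w.h.p. at most $C\ell M\sigma\le w$, provided $|\mathcal L|\le K$.

*Steps 1 and 2.* We show that w.h.p.
$$\|\hat x-\mu_0\|\le4w\sqrt\ell.\tag{5}$$
If $m<\sqrt K$, then $p\le2\ell$. The target's noise has norm at most $C\ell^{3/2}p\,\sigma\le w$ w.h.p., and (5) follows.

Suppose $m\ge\sqrt K$, so that $p\le2\ell m/\sqrt K$. For $x\in\mathcal N$, the value $\hat f(x)$ equals $\sum_{k\ge1}e^{-\|x-y_k\|^2/(2w^2)}$ plus a centred Gaussian variable with standard deviation at most $C\sqrt{Kp}\,\ell\sigma/w$. Since $|\mathcal N|\le e^{p\ell}$, w.h.p. all these variables are bounded in absolute value by
$$C\sqrt K\,p\,\ell^{3/2}\sigma/w\le Cm\,\ell^{-1/2}\le m/10.$$
The net point nearest to $\mu_0$ is within $w$ of $y_k$ for every $k\in\mathcal A$, so it has $\hat f\ge(e^{-1/2}-0.1)m\ge m/2$. By maximality, $\mathcal L$ contains a point within $3w\sqrt\ell$ of $\mu_0$.

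Conversely, $\hat f(x)\ge m/2$ forces $x$ to lie within $w\sqrt{2\log(2.5K)}\le w\sqrt\ell$ of some $y_k$. Two points of $\mathcal L$ cannot share such a $y_k$, so $|\mathcal L|\le K$. By (4), the selected point satisfies $\|\hat x-\mu_0\|\wedge\ell w\le3w\sqrt\ell+3w$, which gives (5).

*Step 3.* By (4) and (5), an informative source releases a value of at most $4w\sqrt\ell+3w$, and is selected. Any selected source has $\|\mu_k-\hat x\|\le5w\sqrt\ell+2w$. Hence $\|\mu_k-\mu_0\|\le10w\sqrt\ell$, and
$$\|\theta_k-\theta_0\|\le20w\sqrt{\ell d/p}=20\ell^{7/2}\big(h+\sqrt d\,r+\sigma\sqrt{d/p}\big)\le\Delta.$$
The last step uses $\sigma\sqrt{d/p}\le\sigma\vee\Gamma$.

*Step 4.* The fourth batches are independent of $\hat{\mathcal A}$. W.h.p. nothing is clipped, and the error about the average of the selected parameters is a mean of at least $m$ independent $C(r+\ell\sqrt d\,\sigma)$-sub-Gaussian vectors. Its norm is w.h.p. at most $\ell^2\psi_0/\sqrt m$. ∎

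## B Technical Details of Section 2.3

We restrict to $X\sim N(\theta,I_d)$ in model (M), and to $X\sim N(0,I_d)$ and $\xi\sim N(0,1)$ in model (R). The score of one record is $s_\theta=X-\theta$ or $s_\theta=\xi X$. In both cases it has mean zero and covariance $I_d$, and its unit projections have bounded sub-exponential norm.

The laws for different $\theta$ are mutually absolutely continuous, and all $\theta$-derivatives of the likelihood ratio have locally bounded first moments. So any message $Z$ has a density $q(z\mid\theta)$ that is positive and smooth in $\theta$. Its score $S=\nabla_\theta\log q(Z\mid\theta)$ is the conditional expectation, given $Z$, of the sum of the records' scores. We condition on all public randomness.

We use the following published results. Let $\nu=N(0,\gamma^2I_d)$.

- *Gaussian isoperimetry.* If $\nu(E)\ge1/2$, the $x$-neighbourhood of $E$ has measure at least $1-e^{-x^2/(2\gamma^2)}$ (Boucheron et al., 2013, Chapter 10).
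- *Logarithmic Sobolev inequality.* $\mathrm{Ent}_\nu(u^2)\le2\gamma^2\int\|\nabla u\|^2d\nu$ (ibid., Chapter 5). For its use in bounding mutual information by Fisher information, see Aras et al. (2019).
- *Pinelis (1994, Theorem 3.5).* A Euclidean martingale with increments bounded in norm by constants $c_t$ satisfies $\mathbb P(\max_t\|M_t-M_0\|\ge x)\le2\exp\{-x^2/(2\sum c_t^2)\}$.
- *Van Trees inequality* (Gill and Levit, 1995). The Bayes mean squared error is at least $d^2/(\mathbb E\operatorname{tr}\mathcal I+\operatorname{tr}\mathcal I_0)$, where $\mathcal I$ and $\mathcal I_0$ are the Fisher information matrices of the observation and of the prior.

Set
$$\gamma^2=\ell^{-5}\sigma^2\Big(1\wedge\frac{m_*}m\Big),\qquad I=\frac{(r+\sigma)^2}{\ell^4\gamma^2},\qquad\alpha=\frac mK,\qquad J_*=\frac{18}\sigma\sqrt{\ell(1+K\alpha^2)}.$$
Thus $\gamma\sqrt d=\ell^{-5/2}\Gamma$. Since $m_*=\sqrt K(r+\sigma)/\sigma$, we have $\gamma^4(1+K\alpha^2)\le2\ell^{-10}\sigma^2(r+\sigma)^2$. Hence
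$$I\ge\ell,\qquad\gamma^2J_*^2\le I/40.\tag{6}$$

### B.1 Auxiliary results

**Lemma 7.** *Let $Z$ be an $(\epsilon,\delta)$-private message computed from $b\le n$ records with parameter $\theta$, and let $S$ be its score. For every $\theta$ and every unit vector $u$, the quantities*
$$\mathbb E(\|S\|-2b\epsilon)_+\qquad\text{and}\qquad\mathbb E\big(|\langle u,S\rangle|-\ell\sqrt b\big)_+$$
*are negligible. Moreover, $\|S\|\le3b\epsilon$ w.h.p., and $\mathbb E\|S\|^2\le bd\wedge10b^2\epsilon^2$.*

*Proof.* Let $\mu$ be the joint law of one record and $Z$, and let $\mu'$ be the product of its marginals. Then $\mu'$ is the law obtained by computing $Z$ after resampling that record. By privacy, the measures
$$\mu_1=(\mu-e^\epsilon\mu')_+\le\mu,\qquad\mu_2=(e^{-\epsilon}\mu'-\mu)_+\le\mu'$$
have mass at most $\delta$. Also $\mu-\mu'=\phi\,\mu'+\mu_1-\mu_2$ for a function with $|\phi|\le e^\epsilon-1\le2\epsilon$.

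Let $\bar s=\mathbb E[s_\theta\mid Z]$ for this record. Let $a(Z)=\bar s/\|\bar s\|$ if $\|\bar s\|>2\epsilon$, and $a(Z)=0$ otherwise. Under $\mu'$, the variable $\langle a,s_\theta\rangle$ has mean zero and mean absolute value at most $\mathbb E\|a\|$. Applying Cauchy–Schwarz to $\mu_1$ and $\mu_2$ gives
$$\mathbb E\langle a,\bar s\rangle\le2\epsilon\,\mathbb E\|a\|+2\sqrt{d\delta}.$$
That is, $\mathbb E(\|\bar s\|-2\epsilon)_+\le2\sqrt{d\delta}$. Summing over the records proves the first claim. The second follows from Jensen's inequality and Bernstein's inequality for the sum of the records' scores.

Since $b\epsilon\ge1/N$, Markov's inequality gives $\|S\|\le3b\epsilon$ w.h.p. Jensen's inequality gives $\mathbb E\|S\|^2\le bd$ and $\mathbb E\|S\|^4\le N^C$. The remaining bound follows by Cauchy–Schwarz. ∎

Call two laws $Q,Q'$ *$a$-close* if $Q(E)\le e^aQ'(E)+\beta$ and $Q'(E)\le e^aQ(E)+\beta$ for all events $E$, with $\beta$ negligible. We use only $a\le1$. Closeness is preserved by mixtures, and the parameters $a$ add along chains of bounded length. Two further facts are needed.

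**(C1)** Let $(Q_t)_{0\le t\le1}$ be a smooth path of laws with scores $\dot\lambda_t$. If $\mathbb E_t(|\dot\lambda_t|-a)_+\le\beta$ for all $t$, with $\beta$ negligible, then $Q_0$ and $Q_1$ are $a$-close. Indeed, $|\frac d{dt}Q_t(E)|\le aQ_t(E)+\beta$, and Grönwall's inequality applies.

**(C2)** If $Q,Q'$ are $a$-close and $a\ge(n\ell)^{-1/2}$, then $|\log(dQ/dQ')|\le2a$ w.h.p. under both laws. Indeed, the event $E=\{dQ/dQ'>e^{2a}\}$ has $Q'(E)\le Q(E)\le\beta/(1-e^{-a})$, and the other tail is symmetric.

The next lemma says that, outside an exponentially small set of parameters, a private message hardly depends on the parameter.

**Lemma 8.** *Let $Z$ be as in Lemma 7. Put $a=\sqrt{b/(n\ell)}$ and $\bar q=\int q(\cdot\mid\theta)\,d\nu(\theta)$.*

*(i) If $\theta\sim\nu$, the law of $(\theta,Z)$ is $(a/4)$-close to $\nu\otimes\bar q$.*

*(ii) The set $G$ of those $\theta$ for which $q(\cdot\mid\theta)$ is $(a/2)$-close to $\bar q$ satisfies $\nu(G)\ge1-e^{-4I}$.*

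*Proof.* (i) We use the Gaussian rotation of Maurey and Pisier. Let $\theta,\theta'\sim\nu$ be independent, and let $\theta_\varphi=\theta\cos\varphi+\theta'\sin\varphi$ for $0\le\varphi\le\pi/2$. Consider the law of $(\theta,\theta',Z)$ when $Z\sim q(\cdot\mid\theta_\varphi)$.

Its score in $\varphi$ is $\langle S,\dot\theta_\varphi\rangle$, where $\dot\theta_\varphi\sim\nu$ is independent of $(\theta_\varphi,Z)$. This score is distributed as $\gamma\|S\|$ times an independent standard normal variable. By Lemma 7, its expected excess in absolute value over $2b\epsilon\gamma\sqrt\ell$ is negligible. By (C1), the endpoints of the path are close with parameter
$$\pi b\epsilon\gamma\sqrt\ell\le\pi\ell^{-2}b/n\le a/4.$$
At $\varphi=0$ the pair $(\theta,Z)$ has its true law, and at $\varphi=\pi/2$ it has law $\nu\otimes\bar q$.

(ii) By (i), the integrals $\int(q(z\mid\theta)-e^{a/4}\bar q(z))_+dz$ and $\int(\bar q(z)-e^{a/4}q(z\mid\theta))_+dz$ have negligible $\nu$-averages. By Markov's inequality, $q(\cdot\mid\theta)$ is $(a/4)$-close to $\bar q$ on a set of measure at least $1/2$. By isoperimetry, all $\theta$ outside a set of measure $e^{-4I}$ are within distance
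$$\gamma\sqrt{8I}=\sqrt8\,\ell^{-2}(r+\sigma)$$
of that set.

Apply (C1) and Lemma 7 along the connecting segment. The cost per unit length is
$$2b\epsilon\wedge\ell\sqrt b\le\frac{2\ell\sqrt{b/n}}{r+\sigma}.$$
The total cost is at most $6\ell^{-1}\sqrt{b/n}\le a/4$. ∎

**Lemma 9.** *Let $M_0,\dots,M_T$ be a Euclidean martingale with $T\le2N$ and $\mathbb E\|M_T\|^2\le N^C$. Suppose $\|M_t-M_{t-1}\|\le c_t$ w.h.p., for constants with $\sum c_t^2\le V^2$, where $V\sqrt\ell\ge1/N$. Then $\max_t\|M_t-M_0\|\le V\sqrt\ell/8$ w.h.p.*

*Proof.* Replace each increment by zero when its norm exceeds $c_t$. W.h.p. this changes nothing. By Cauchy–Schwarz, the conditional means of the truncated increments have negligible expected norm. So w.h.p. their norms sum to at most $V\sqrt\ell/16$. The recentred increments are bounded by $2c_t$, and Pinelis's inequality with $x=V\sqrt\ell/16$ completes the proof. ∎

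### B.2 The information barrier

Draw $\theta,\vartheta_1,\dots,\vartheta_K$ independently from $\nu$. Let $\mathcal S$ contain each source independently with probability $\alpha$. Set $\theta_k=\theta$ for $k\in\{0\}\cup\mathcal S$, and $\theta_k=\vartheta_k$ otherwise.

List the messages in order as $Z_1,\dots,Z_T$, where $T\le n(K+1)$. Message $t$ is sent by site $k(t)$ from $b_t$ fresh records. Given the past, it has density $q_t(\cdot\mid\theta_{k(t)})$. Let $a_t=\sqrt{b_t/(n\ell)}$, and let $G_t$ be the set given by Lemma 8 for $q_t$. This set is determined by $Z_1,\dots,Z_{t-1}$.

Let $H_t=(\vartheta_1,\dots,\vartheta_K,Z_1,\dots,Z_t)$, and let $\mathcal F_t$ be generated by $(\theta,H_t)$. Write
$$Q_{k,t}(x)=\prod_{j\le t:\,k(j)=k}q_j(Z_j\mid x).$$
Given $\theta$ and the $\vartheta_k$, the first $t$ messages have likelihood
$$L_t(\theta)=Q_{0,t}(\theta)\prod_{k=1}^K\big\{\alpha Q_{k,t}(\theta)+(1-\alpha)Q_{k,t}(\vartheta_k)\big\}.$$
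We follow three processes.

*Membership probabilities.* Given $\mathcal F_t$, the events $\{k\in\mathcal S\}$ are independent, with probabilities
$$p_{k,t}=\frac{\alpha Q_{k,t}(\theta)}{\alpha Q_{k,t}(\theta)+(1-\alpha)Q_{k,t}(\vartheta_k)}.$$
Each $p_{k,t}$ is a martingale that starts at $\alpha$. Put $p_{0,t}=1$.

*The score.* With $S_j=\nabla\log q_j(Z_j\mid\theta)$, let
$$J_t=\nabla\log L_t(\theta)=\sum_{k=0}^Kp_{k,t}\sum_{j\le t:\,k(j)=k}S_j.$$
This is the conditional expectation, given $\mathcal F_t$, of the total score of the records at the sites in $\{0\}\cup\mathcal S$. So it is a martingale, with $J_0=0$ and $\mathbb E\|J_t\|^4\le N^C$.

*The information density.* Let $i_t=\log\{L_t(\theta)/\int L_t\,d\nu\}$, so that $\nabla i_t=J_t$. Given $H_t$, the posterior of $\theta$ has density $e^{i_t}$ with respect to $\nu$. Hence, for any set $E$ determined by $H_t$,
$$\mathbb P(\theta\in E,\ i_t\le x)\le e^x\,\mathbb E\,\nu(E).\tag{7}$$
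Also, $e^{-i_t}$ is a non-negative martingale. Applying Markov's inequality from the first time that $i$ exceeds $3I$ gives
$$\mathbb P\Big(\max_{j\le t}i_j>3I,\ i_t\le2I\Big)\le e^{-I}.\tag{8}$$

**Proposition 10.** *W.h.p., $i_T\le I$ and $|p_{k,T}-\alpha|\le\alpha/2$ for every source $k$.*

*Proof.* Let $\tau$ be the first $t$ such that $\theta\notin G_t$, or such that $k(t)\ge1$ and $\vartheta_{k(t)}\notin G_t$. Set $\tau=\infty$ if there is none. Note that $\{\tau\le t\}\in\mathcal F_{t-1}$.

**Step 1. For each $t$, the event $\{\tau\le t,\ \max_{j<t}i_j\le3I\}$ is negligible.**

By (7) and Lemma 8(ii), $\mathbb P(\theta\notin G_j,\ i_{j-1}\le3I)\le e^{-I}$ for every $j$.

Now fix a source $k$, and condition on $\theta$, on $\mathcal S$ and on the other vectors $\vartheta_{k'}$. If $k\in\mathcal S$, then $\vartheta_k$ is independent of the transcript. Otherwise, the whole transcript is an $(\epsilon,\delta)$-private message computed from $n$ records with parameter $\vartheta_k$, because each record enters only one message. By Lemma 8(i), its joint law with $\vartheta_k$ is 1-close to the product law.

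In either case, $\mathbb P(\vartheta_k\notin G_j)$ is at most $e^{1-4I}$ plus a negligible term. A union bound over $j\le t$ finishes the step.

**Step 2. W.h.p., for all $t<\tau$, we have $\|J_t\|\le J_*$ and $|p_{k,t}-\alpha|\le\alpha/2$ for every source $k$.**

Let $\tau''$ be the first $t$ at which $\|S_t\|>3b_t\epsilon$ or some source has $|p_{k,t}-\alpha|>\alpha/2$. Stop all processes at the stopping time $\tau'=\tau''\wedge(\tau-1)\wedge T$.

Suppose $t\le\tau'$ and $k=k(t)$ is a source. Given $\mathcal F_{t-1}$, the law of $Z_t$ is a mixture of $q_t(\cdot\mid\theta)$ and $q_t(\cdot\mid\vartheta_k)$. These two laws are $a_t$-close, because both parameters lie in $G_t$. By (C2) and Lemma 7, w.h.p.
$$\Big|\log\frac{q_t(Z_t\mid\theta)}{q_t(Z_t\mid\vartheta_k)}\Big|\le2a_t,\qquad\|S_t\|\le3b_t\epsilon.$$
Since $p_{k,t-1}\le3\alpha/2$, it follows that $|p_{k,t}-p_{k,t-1}|\le4\alpha a_t$ and $p_{k,t}\le2\alpha$. The earlier scores of site $k$ have total norm at most $3n\epsilon$. Therefore
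$$\|J_t-J_{t-1}\|\le2\alpha\cdot3b_t\epsilon+4\alpha a_t\cdot3n\epsilon\le18\,\alpha\,\epsilon\sqrt{nb_t}.$$
If instead $k(t)=0$, then $\|J_t-J_{t-1}\|=\|S_t\|\le3b_t\epsilon$ w.h.p.

The batch sizes of each site sum to at most $n$. So Lemma 9 applies to each stopped $p_k$ with $V=4\alpha/\sqrt\ell$, and to the stopped $J$ with $V=J_*/\sqrt\ell$. W.h.p., then, the claimed bounds and the bound on $S_t$ hold for all $t\le\tau'$. On that event $\tau''>\tau'$, so $\tau'=(\tau-1)\wedge T$.

**Step 3. For each $t$, the event $\{|i_t-I|\le I/4\}$ is negligible.**

By (8) and Steps 1 and 2, the event $\{\|J_t\|>J_*,\ i_t\le2I\}$ is negligible. By Cauchy–Schwarz, so is
$$\omega:=\mathbb E\big[\|J_t\|^2\,;\ \|J_t\|>J_*,\ i_t\le2I\big].$$
Define the cut-off
$$\chi(x)=\big(e^{-(|x-I|-I/4)_+}-e^{-I/4}\big)_+.$$
It takes values in $[0,1]$, is at least $1/2$ for $|x-I|\le I/4$, and vanishes for $|x-I|\ge I/2$. It satisfies $|\chi'|\le\chi+e^{-I/4}$.

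Fix $H_t$, and regard $u=\chi(i_t)e^{i_t/2}$ as a function of $\theta$. It vanishes outside $\{i_t\ge I/2\}$. This set has $\nu$-measure at most $e^{-I/2}$, because $\int e^{i_t}d\nu=1$. Jensen's inequality therefore gives $\mathrm{Ent}_\nu(u^2)\ge\frac I2\int u^2d\nu$. Moreover,
$$\|\nabla u\|^2\le\big\{5\chi(i_t)^2+2e^{-I/2}\big\}\,\|J_t\|^2e^{i_t}\,\mathbf 1\{i_t\le2I\}.$$
Apply the logarithmic Sobolev inequality and average over $H_t$:
$$\frac I2\,\mathbb E\chi(i_t)^2\le2\gamma^2J_*^2\big\{5\,\mathbb E\chi(i_t)^2+2e^{-I/2}\big\}+14\gamma^2\omega.$$
By (6), the coefficient of $\mathbb E\chi(i_t)^2$ on the right is at most $I/4$. Hence $\mathbb E\chi(i_t)^2\le e^{-I/2}+56\,\omega$, which proves the step.

**Step 4. For each $t$, the event $\{t<\tau,\ i_t-i_{t-1}>I/2\}$ is negligible.**

Fix $H_{t-1}$, with $\vartheta_{k(t)}\in G_t$ if $k(t)\ge1$. Let $\mu$ be the posterior of $\theta$, and let $f_\theta$ be the density of $Z_t$ given $\mathcal F_{t-1}$. Then
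$$i_t-i_{t-1}=\log\frac{f_\theta(Z_t)}{\int f_x(Z_t)\,d\mu(x)}.$$
If $\mu(G_t)\le e^{2-I/2}$, the event $\{\theta\in G_t\}$ is itself negligible.

Otherwise, let $\bar f$ be the $\mu$-average of $f_x$ over $x\in G_t$. A jump larger than $I/2$ forces $f_\theta(Z_t)>e^2\bar f(Z_t)$. Every $f_x$ with $x\in G_t$ is $\frac12$-close to $\bar q_t$, and hence 1-close to $\bar f$. By (C2), such a jump is negligible when $\theta\in G_t$.

**Conclusion.** We have $i_0=0$. Suppose that $i_t>3I/4$ for some $t$, and take the first such $t$. Outside a negligible event, Step 1 gives $t<\tau$, and Step 4 then gives $i_t\le5I/4$. By Step 3, this is negligible too. After a union bound over $t$, we obtain $\max_ti_t\le3I/4$ w.h.p.

Step 1 now gives $\tau>T$ w.h.p., and Step 2 gives the bound on $p_{k,T}$. ∎

### B.3 Proof of Theorem 3

*The oracle terms.* These follow as in LTFY. Let the target and $j-1$ sources share a parameter $\theta$, and fix all other parameters at zero. By Lemma 7 and the chain rule, the Fisher information of the transcript has trace at most
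$$10j\,(nd\wedge n^2\epsilon^2)\le40j\,d^2/\psi_0^2.$$
Give $\theta$ independent cosine-squared coordinates on $[-a/\sqrt d,a/\sqrt d]$, where $0<a\le\psi_0/\sqrt j\le B$. The information of this prior has trace $\pi^2d^2/a^2$. By the van Trees inequality, the Bayes mean squared error is at least $a^2/50$.

We may project the estimator onto the ball of radius $a$, after which its error is at most $2a$. So its mean error is at least $a/100$. Take $j=m+1$ and $a=\psi_0/\sqrt{m+1}$, and then $j=1$ and $a=h\wedge\psi_0$. In both cases $|\mathcal A|\ge m$.

*The term $r+\sigma$.* Fix a unit vector $u$. Place $m$ sources at $au$ and the others at $-au$, and place the target at one of these two points. Both instances have $|\mathcal A|\ge m$.

Move the target alone from one point to the other. Along this path, the Fisher information of the transcript is at most $n\wedge10n^2\epsilon^2$. The total variation distance between the two transcripts is therefore at most $a\sqrt{n\wedge10n^2\epsilon^2}$. This is at most $1/2$ for $a=(r+\sigma)/13$. Le Cam's two-point bound gives $\mathcal R\gtrsim r+\sigma$.

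*The term $\Gamma$.* If $I>d/2$, then $\gamma\sqrt d\le r+\sigma$, and the previous bound suffices. Suppose $I\le d/2$, and use the prior of Section B.2.

Bounding the Gaussian density by its maximum shows that every ball of radius $\gamma\sqrt d/10$ has $\nu$-measure at most $(\sqrt e/10)^d\le e^{-d}$. By (7),
$$\mathbb P\big(\|\hat\theta-\theta\|\le\gamma\sqrt d/10\big)\le e^{I-d}+\mathbb P(i_T>I).$$
This is negligible by (6) and Proposition 10.

The variable $|\mathcal S|$ is binomial with integer mean $m$, so $|\mathcal S|\ge m$ with probability at least $1/2$. W.h.p. all parameters have norm at most $\gamma\sqrt{d\ell}\le B$. Hence, with probability at least $1/3$, the instance is admissible and the error exceeds $\gamma\sqrt d/10=\ell^{-5/2}\Gamma/10$. This proves (i).

*Part (ii).* Use the same prior. Since $d\ge\ell$, w.h.p. $\|\vartheta_k-\theta\|\ge\gamma\sqrt d$ for all $k$. In that case $\mathcal A=\mathcal S$ and the stated separation holds. So the instance meets all the requirements of (ii) with probability at least $1/2$, less a negligible term.

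On the event of Proposition 10, $\max(p_{k,T},1-p_{k,T})\le1-\alpha/2$ for every source, because $\alpha\le1/2$. The memberships are independent given $\mathcal F_T$. Therefore, up to a negligible term,
$$\mathbb P(\hat{\mathcal A}=\mathcal S)\le(1-\alpha/2)^K\le e^{-m/2}\le e^{-1}.$$
Since $2/e<4/5$, some instance that meets the requirements has $\mathbb P(\hat{\mathcal A}=\mathcal A)\le4/5$. ∎

## C Technical Details of Section 3

*Proof of Theorem 5.* Each record enters one privatised gradient, so $z_k$ is $(\epsilon,\delta)$-private.

Fix a site $k$, and write
$$g_j=\Sigma_k(\beta_j-\theta_k)+u_j+\eta_j.$$
Here $\eta_j$ is $g_j$ minus its conditional mean given the past, and $u_j$ is the clipping bias.

The projection of a clipped gradient on a vector $v$ is at most $\sqrt\ell\,|\langle v,X\rangle|$ in absolute value. Including the privacy noise, $\eta_j$ is therefore conditionally $s'$-sub-Gaussian, with
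$$s'\lesssim\ell r+\ell^{5/2}\sqrt d\,\sigma.$$
If $\|\beta_j-\theta_k\|\le2$, a record is clipped with negligible probability, so $\|u_j\|$ is negligible by Cauchy–Schwarz.

Let $R=I_d-\Sigma_k$. Since $I_d/L\preceq\Sigma_k\preceq I_d$, its operator norm is at most $1-1/L$. Unrolling the iteration gives
$$\beta_j-\theta_k=-R^j\theta_k-\sum_{i<j}R^{j-1-i}u_i+\zeta_j,\qquad\zeta_j:=-\sum_{i<j}R^{j-1-i}\eta_i.$$
Each $\zeta_j$ is $Cs'$-sub-Gaussian. By (1), w.h.p. $\|\zeta_j\|\le Cs'\sqrt{d\ell}\le1/2$ for all $j\le\lceil\ell\rceil$. On this event, induction shows that $\|\beta_j-\theta_k\|\le2$ for all $j$.

Put $\xi_k=\zeta_{\lceil\ell\rceil}$. It is $s$-sub-Gaussian for $s=\ell^3(r+\sqrt d\,\sigma)$. W.h.p. $\|z_k-\theta_k-\xi_k\|$ is at most $e^{-\ell/L}$ plus a negligible term, and hence at most $s$. Lemma 6 now applies exactly as in the proof of Theorem 1.

The matching lower bound is Theorem 3(i). For $m\le d$, it contains the term $\psi_0/\sqrt m$. For $d<m\le m_*$, we have $r+\Gamma=\psi_0/\sqrt d$. ∎
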